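\documentclass[a4paper,10pt,abstracton]{scrartcl}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Number of Relevant Scenarios in Random Robust Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many of $m$ random scenarios must be kept to reproduce the optimal value of a min-max combinatorial problem. For Gaussian costs and any feasible set whose solutions have equal cardinality, the logarithm of this number is, up to an explicit error term, the Shannon capacity of a Gaussian channel with the solutions as inputs. For polynomially many sub-Gaussian scenarios, we determine the best lower bound obtainable from $k$ of them for several classical problems and show that a linear score attains it asymptotically. For the traveling salesperson problem $m^{1-o(1)}$ scenarios are needed, and no selection method beats random choice to first order.
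\end{abstract}

\section{Introduction}
Robust combinatorial problems with a finite list of cost scenarios are often solved by scenario generation. A master problem over a subset of the scenarios gives a lower bound, and scenarios are added until this bound is tight. Since the master problem gets harder as it grows, one would like to know in advance which scenarios matter. Goerigk and Kurtz \cite{GK} formalized this as the \textit{Relevant Scenario Recognition Problem} (RSRP), which asks for the $k$ scenarios with the largest lower bound. They proved it NP-hard, trained a classifier that scores individual scenarios, and compared it with random choice and with choice by the sum of costs.

Related work reduces uncertainty sets by optimization models with instance-dependent guarantees \cite{GKh,FGK} or by neural ranking \cite{Lin}. These results do not say how many scenarios a typical instance needs, or how much is lost by scoring them separately. For convex problems in dimension $n$, a set of $n+1$ scenarios always suffices \cite{CC,AZ}, but this fails for discrete feasible sets. Combinatorial problems with several random cost vectors are analyzed in \cite{FPST}, where the subject is the optimal value rather than the choice of cost vectors.

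In this work we ask: \textit{on a random instance, how many scenarios are relevant, and can they be recognized one at a time?} We consider one-stage problems with independent, identically distributed costs. The difficulty is that the best subset is chosen from exponentially many candidates after the data is seen, so it need not resemble a random sample. We are not aware of an earlier average-case analysis of the RSRP.

\textit{The results are as follows.} Let $k^*$ be the least number of scenarios that reproduce the optimal value. For Gaussian costs and every feasible set $X$ whose solutions all have $p$ elements, we show that with high probability
\[
\ln k^* = C \pm O\Big(\sqrt{\ln m\cdot \ln\ln (m|X|)}\Big),
\]
where $C$ is the capacity of a Gaussian channel with input alphabet $X$. A score that looks at one scenario at a time attains the upper bound (Theorem~\ref{thm:cap}). For matroids and layered shortest path problems this gives $k^*=m^{1-\rho+o(1)}$ when $\ln n\ll\ln m\ll p$. Here $\rho=\|z\|^2/p$, and $z$ is the minimum-norm point of $\mathrm{conv}(X)$. For polynomial $m$ and $k\ge p^{1+\Omega(1)}$, and under regularity conditions on $X$, we find the limit of the normalized RSRP value (Theorem~\ref{thm:poly}). If $\rho$ has a positive limit, ranking scenarios $c$ by $z^\top c$ is asymptotically optimal, while ranking by the sum of costs can be strictly worse. If $\rho\to0$, random choice is asymptotically optimal. For tours through $N$ cities with Gaussian costs, $k^*=m^{1-o(1)}$ throughout the range $N^{1+\varepsilon}\le m\le N!$ (Theorem~\ref{thm:tsp}).

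\section{Preliminaries}
\subsection{Relevant Scenarios}
Let $X\subset\{0,1\}^n$ be nonempty, and let every $x\in X$ have exactly $p\ge1$ ones. Given scenarios $c^1,\dots,c^m\in\R^n$, the master problem for $\I\subset[m]:=\{1,\dots,m\}$ is
\begin{equation}\label{MP}\tag{MP}
\min_{x\in X}\ \max_{i\in\I}\ (c^i)^\top x .
\end{equation}
The robust problem is the case $\I=[m]$, and the RSRP maximizes \eqref{MP} over $|\I|\le k$. The \textit{number of relevant scenarios} $k^*$ is the least $k$ for which these two problems have the same value. This is the first notion of relevance in \cite[Section 4.4]{GK}. Whatever the starting set, the final master problem of scenario generation contains at least $k^*$ scenarios.

\subsection{Random Instances}
The entries $c^i_j$ are independent copies of a fixed sub-Gaussian random variable with mean $\mu$ and variance $\sigma^2>0$. Normal and uniform costs are examples. Put $g^i=(c^i-\mu\one)/\sigma$, and let $g$ denote a generic vector with this law. For $x\in X$ let $\hat x=x/\sqrt p$, a unit vector. The value of \eqref{MP} is $p\mu+\sigma\sqrt p\,v(\I)$, where
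\[
v(\I)=\min_{x\in X}\ \max_{i\in\I}\ (g^i)^\top \hat x,\qquad v(\emptyset)=-\infty .
\]
The term $p\mu$ is the same for all solutions and all $\I$, so we compare bounds through $v$.

Let $z$ be the point of least Euclidean norm in $\mathrm{conv}(X)$ and let $\rho=\|z\|^2/p$. Then $p/n\le\rho\le1$, and $\rho=p/n$ exactly if $z$ is a constant vector. Optimality of $z$ gives
\begin{equation}\label{eq:z}
z^\top x\ge \rho p\quad\text{for all }x\in X .
\end{equation}
If a distribution $\nu$ on $X$ has mean $z$, averaging shows that \eqref{eq:z} is an equality on its support. The \textit{overlap} under $\nu$ is $\omega=x^\top x'$ for independent $x,x'\sim\nu$. We write ``whp'' for ``with probability tending to one''.

\section{The Number of Relevant Scenarios}
In this section the costs are Gaussian. Let $\kappa=\sqrt{2\ln m}$, and let $\mathcal N(y)$ be the normal law with mean $y$ and identity covariance. Consider the channel that maps $x\in X$ to $\kappa\hat x+g$. An input distribution $\nu$ has output law $Q_\nu=\sum_x\nu(x)\mathcal N(\kappa\hat x)$. Define
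\[
S_\nu(y)=\ln\sum_{x\in X}\nu(x)\,e^{\kappa y^\top\hat x}.
\]
The density of $Q_\nu$ with respect to $\mathcal N(0)$ is $e^{S_\nu-\kappa^2/2}$. Hence the relative entropy satisfies
\begin{equation}\label{eq:D}
D_\nu(x):=\KL\big(\mathcal N(\kappa\hat x)\,\|\,Q_\nu\big)=\kappa^2-\E\, S_\nu(\kappa\hat x+g).
\end{equation}
The \textit{capacity} is $C=\max_\nu\sum_x\nu(x)D_\nu(x)$. It depends only on $X$ and $m$, and $0\le C\le\ln m$ by Theorem~\ref{thm:rho} below. Fix a maximizer $\nu^*$ and write $S=S_{\nu^*}$ and $D=D_{\nu^*}$. The optimality conditions for capacity \cite[Theorem 4.5.1]{Gal}, \cite{Kem} state that
\begin{equation}\label{eq:KKT}
D(x)\le C\ \text{ for all }x\in X,\quad\text{with equality if }\nu^*(x)>0 .
\end{equation}
We call $S(g^i)$ the \textit{score} of scenario $i$. It is a soft maximum of the costs of all solutions in that scenario.

\begin{theorem}\label{thm:cap}
There is an absolute constant $K$ with the following property. Let $m\ge3$, $h=\ln(m|X|)$ and $\Gamma=K\sqrt{\ln m\cdot\ln h}$. With probability at least $1-K/h$,
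\begin{enumerate}
\item[(a)] every $\I$ with $v(\I)=v([m])$ has $|\I|\ge e^{C-\Gamma}$, and
\item[(b)] for every $k\ge e^{C+\Gamma}$, the set $\I$ of the $\min\{k,m\}$ scenarios with the highest scores has $v(\I)=v([m])$.
\end{enumerate}
On this event $|\ln k^*-C|\le\Gamma$.
\end{theorem}

Informally, the adversary needs a list of scenarios that contains a reply to every solution, and a typical reply to $x$ looks like the channel output $\kappa\hat x+g$. That capacity governs the size of such lists is known from channel simulation \cite{BSST,HJMR,LEG}. In our setting the list must come from a given sample, and it must preserve the optimum exactly.

\begin{proof}
The claim is void for $h\le K$, so assume that $h$ is large, and put $\ell=\ln h$. If $\ell>(\ln m)/10$, then $\Gamma\ge\ln m$ and both parts are trivial. So let $\ell\le\kappa^2/20$, and put $t_\pm=\kappa\pm2\ell/\kappa$. For $t\ge1$ the normal tail satisfies $e^{-t^2/2}/(6t)\le\bar\Phi(t)\le e^{-t^2/2}$. Since $h^{1.9}\le me^{-t_-^2/2}\le h^2$ and $\kappa^2\le2h$, we obtain
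\begin{equation}\label{eq:tails}
2h\le m\bar\Phi(t_-)\le h^2,\qquad m\bar\Phi(t_+)\le h^{-2}.
\end{equation}

Let $\Delta=2\ell+\kappa+\kappa\sqrt{8\ell}$, so that $\Delta=O(\kappa\sqrt\ell)$. Call $g$ \textit{atypical for $x$} if $g^\top\hat x\ge t_-$ and $|S(g)-\kappa^2+D(x)|>\Delta$. We claim that
\begin{equation}\label{eq:atyp}
m\,\PP(g\text{ is atypical for }x)\le3h^{-2}\quad\text{for all }x\in X.
\end{equation}
Write $g=\xi\hat x+g^\perp$, where $\xi=g^\top\hat x$ and $g^\perp$ are independent, and let $F=S(\kappa\hat x+g^\perp)$. The function $S$ is $\kappa$-Lipschitz. This has three consequences. First, $|S(g)-F|\le2\ell$ if $\xi\in[t_-,t_+]$. Second, $|\E F-\kappa^2+D(x)|\le\kappa\E|\xi|\le\kappa$ by \eqref{eq:D}. Third, Gaussian concentration \cite[Theorem 5.6]{BLM} gives $\PP(|F-\E F|>s)\le2e^{-s^2/(2\kappa^2)}$, which is $2h^{-4}$ for $s=\kappa\sqrt{8\ell}$. An atypical $g$ has $\xi>t_+$, or it has both $\xi\ge t_-$ and $|F-\E F|>\kappa\sqrt{8\ell}$. Independence and \eqref{eq:tails} now give \eqref{eq:atyp}.

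Let $G=\{y:S(y)\ge\kappa^2-C-\Delta\}$ and $\I_G=\{i:g^i\in G\}$. By \eqref{eq:KKT}, any $g\notin G$ with $g^\top\hat x\ge t_-$ is atypical for $x$. So $m\,\PP(g\in G,\ g^\top\hat x\ge t_-)\ge h$ for every $x$, by \eqref{eq:tails} and \eqref{eq:atyp}. A union bound gives
\begin{equation}\label{eq:low}
v([m])\ge v(\I_G)\ge t_-
\end{equation}
except with probability $|X|e^{-h}=1/m\le1/h$.

We prove (b). Since $\E e^{S(g)}=m$ and $e^{\kappa^2}=m^2$, we have $m\,\PP(G)\le e^{C+\Delta}$. If $\PP(G)>1/2$, then $m\le e^{C+\Gamma}$ and (b) is trivial, so assume $\PP(G)\le1/2$. Except with probability $1/h$ we have $|\I_G|\le he^{C+\Delta}\le e^{C+\Gamma}$, and then the selected set contains $\I_G$. Condition on $\I_G$ and on the scenarios in it. Suppose $v(\I_G)\ge t_-$, and let $x^*$ solve the master problem for $\I_G$. The other scenarios have the law of $g$ given $g\notin G$. By \eqref{eq:atyp}, the probability that one of them has $(g^i)^\top\hat x^*\ge t_-$ is at most $6h^{-2}$. If none does, then $x^*$ has value $v(\I_G)$ against all $m$ scenarios, so $v(\I_G)=v([m])$.

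We prove (a). Let $X'$ consist of those $x$ in the support of $\nu^*$ for which no $g^i$ is atypical. By \eqref{eq:atyp} and Markov's inequality, $\nu^*(X')\ge1/2$ except with probability $6h^{-2}$. Let $\I$ be any set with $v(\I)\ge t_-$; by \eqref{eq:low} this covers the sets in (a). Each $x\in X'$ has some $i\in\I$ with $(g^i)^\top\hat x\ge t_-$. This scenario is not atypical for $x$, so $S(g^i)\le\kappa^2-C+\Delta$ by \eqref{eq:KKT}. For any scenario with such a score,
\[
\nu^*\{x:(g^i)^\top\hat x\ge t_-\}\le e^{S(g^i)-\kappa t_-}\le e^{-C+\Delta+2\ell}.
\]
These sets cover $X'$, so $|\I|\ge\frac12e^{C-\Delta-2\ell}\ge e^{C-\Gamma}$.
\end{proof}

To evaluate $C$ we use a second-moment estimate of a kind that is standard for planted Gaussian models; see e.g.\ \cite{NZ}.

\begin{theorem}\label{thm:rho}
Let $\lambda=2(\ln m)/p$, and let $\omega$ be the overlap under any distribution with mean $z$. Then
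\[
(1-\rho)\ln m-\ln\E\, e^{\lambda(\omega-\rho p)}\ \le\ C\ \le\ (1-\rho)\ln m .
\]
\end{theorem}
\begin{proof}
Let $\hat z=z/\sqrt p$ and $P=\mathcal N(\kappa\hat z)$. Every $\nu$ satisfies
\[
\sum_x\nu(x)D_\nu(x)=\frac{\kappa^2}{2}\sum_x\nu(x)\|\hat x-\hat z\|^2-\KL(Q_\nu\|P).
\]
By \eqref{eq:z}, $\|\hat x-\hat z\|^2\le1-\rho$, which gives the upper bound. If $\nu$ has mean $z$, then on its support $\|\hat x-\hat z\|^2=1-\rho$ and $(\hat x-\hat z)^\top(\hat x'-\hat z)=x^\top x'/p-\rho$. Jensen's inequality then gives
\[
\KL(Q_\nu\|P)\le\ln\E_P\big[(dQ_\nu/dP)^2\big]=\ln\E\, e^{\kappa^2(\omega/p-\rho)}.\qedhere
\]
\end{proof}

\section{Selection by Linear Scores}
Theorem~\ref{thm:cap} determines the exponent of $k^*$ when $m$ is superpolynomial in $\ln|X|$, and its score may be hard to compute. We now turn to polynomial $m$, simple scores and arbitrary sub-Gaussian costs.

\subsection{Selection Rules}
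We compare three rules. \textit{Random} takes $k$ scenarios uniformly at random. \textit{Maxsum} takes the $k$ scenarios with the largest $\one^\top c^i$; this is the ranking version \cite{Lin} of the benchmark in \cite{GK}. \textit{Minnorm} takes the $k$ scenarios with the largest $z^\top c^i$. Ties are broken arbitrarily. The weights $z$ do not depend on the scenarios and are computed once.

A sequence of feasible sets with $p\to\infty$ is \textit{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] $\ln|X|\le p^{1+o(1)}$, $\rho\to\rho_0<1$ and $p/n\to r_0$.
\item[(R2)] There are distributions $\nu$ with mean $z$ such that, for each fixed $\varepsilon>0$, the probability $\PP(\omega\ge(\rho+\varepsilon)p)$ decays faster than any power of $p$.
\item[(R3)] Every $x\in X$ has $d=p^{1-o(1)}$ \textit{switches}. These are nonzero vectors $s^1,\dots,s^d\in\{-1,0,1\}^n$ with disjoint supports of size $O(1)$ such that $x+\sum_{j\in J}s^j\in X$ for all $J\subset[d]$.
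\end{enumerate}
Section~\ref{sec:app} verifies them for tours, layered paths and selection.

\subsection{Comparison with the Best Subset}
For constants $0<\beta\le\alpha$ and $r\in[0,1)$ define
\[
V_r=\begin{cases}\sqrt{r(\alpha-\beta)}+\sqrt{(1-r)\beta}&\text{if }\beta<(1-r)\alpha,\\ \sqrt\alpha&\text{otherwise.}\end{cases}
\]
In the first case $V_r$ is less than $\sqrt\alpha$ and strictly increasing in $r$. The next theorem is proved in the appendix.

\begin{theorem}\label{thm:poly}
Consider a regular sequence, with $m=p^{1+\alpha+o(1)}$ and $k=p^{1+\beta+o(1)}\le m$. Let $L=\sqrt{2\ln p}$. Then, in probability,
\[
v([m])/L\to\sqrt\alpha\qquad\text{and}\qquad\max_{|\I|\le k}v(\I)/L\to V_{\rho_0}.
\]
Moreover, $v(\I)/L$ tends to $V_0=\sqrt\beta$ for Random, to $V_{r_0}$ for Maxsum, and, if $\rho_0>0$, to $V_{\rho_0}$ for Minnorm.
\end{theorem}

Thus the budget at which the bound reaches $(1-o(1))\,v([m])$ is
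\[
k=p\,(m/p)^{1-\rho_0+o(1)},
\]
and $k^*$ is whp at least this large. For each budget in the theorem, Minnorm (if $\rho_0>0$) or Random (if $\rho_0=0$) matches the exact solution of the RSRP to first order. Neither learning nor unlimited computation can improve the leading term.

\section{Applications}\label{sec:app}
\subsection{Traveling Salesperson Problems}
\begin{theorem}\label{thm:tsp}
The sets of tours in the complete graphs on $N$ nodes form a regular sequence with $\rho_0=0$. For fixed $\varepsilon>0$, we have $\ln k^*/\ln m\to1$ in probability if $N^{1+\varepsilon}\le m\le N^{O(1)}$. For Gaussian costs this holds whenever $N^{1+\varepsilon}\le m\le N!$.
\end{theorem}
\begin{proof}
Here $p=N$. The uniform distribution $\nu$ has a constant mean vector, which is therefore $z$. So $\rho=2/(N-1)$ and (R1) holds. A set of $j<N$ edges lies in a random tour with probability at most
\[
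2^j(N-1-j)!/(N-1)!\le(2e/(N-1))^j\le(9/N)^j.
\]
The last bound also holds for $j=N$, where the probability is at most $2/(N-1)!$. Expanding over the subsets of one tour gives
\begin{equation}\label{eq:tour}
\E e^{t\omega}\le\big(1+9(e^t-1)/N\big)^N\qquad(t\ge0).
\end{equation}
Taking $t=1$ proves (R2). For (R3), take $\lfloor N/4\rfloor$ disjoint blocks of four consecutive nodes of the tour. A switch exchanges the two middle nodes of a block.

By passing to subsequences, assume that $\ln m/\ln N$ has a finite or infinite limit. If the limit is $1+\alpha<\infty$, Theorem~\ref{thm:poly} gives $k^*>N^{1+\beta}$ whp for every $\beta<\alpha$, as required. Otherwise $\Gamma=o(\ln m)$ in Theorem~\ref{thm:cap}, and it suffices to show $C\ge(1-o(1))\ln m$.

Let $\lambda=2(\ln m)/N\le2\ln N$. If $\lambda\le\frac12\ln N$, then \eqref{eq:tour} gives $\ln\E e^{\lambda\omega}\le9\lambda e^\lambda\le18(\ln m)/\sqrt N$, and Theorem~\ref{thm:rho} applies. If $\lambda>\frac12\ln N$, view tours as edge sets and separate the edges of $x$:
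\[
S_\nu(\kappa\hat x+g)\le\sqrt\lambda\sum_{j\in x}|g_j|+\ln\sum_{x'}\nu(x')\exp\Big(\lambda x^\top x'+\sqrt\lambda\sum_{j\in x'\setminus x}g_j\Big).
\]
Average over $g$ and $x\sim\nu$, and apply Jensen's inequality to the logarithm. The result is at most
\[
N\sqrt\lambda+\ln\E e^{\lambda\omega+\lambda(N-\omega)/2}\le N\sqrt\lambda+\ln m+N\ln10,
\]
by \eqref{eq:tour} and $e^{\lambda/2}\le N$. Hence \eqref{eq:D} gives $C\ge\ln m-N\sqrt\lambda-N\ln10$. This is $(1-o(1))\ln m$, because $\ln m=N\lambda/2$ and $\lambda\to\infty$.
\end{proof}

This also separates two of the labeling rules in \cite[Section 4.4]{GK}. The last rule there marks a scenario if deleting it lowers the optimum. A standard leave-one-out argument shows that it marks at most $2(1+\ln|X|)$ scenarios in expectation. Indeed, given the first $m-1$ scenarios, let $\pi_x$ be the probability that the last one is strictly worse for $x$ than all of them. Then $\PP(\pi_x>s)\le e^{-s(m-1)}$, so the last scenario is marked with probability at most $\E\max_x\pi_x\le(1+\ln|X|)/(m-1)$. For tours, this rule marks $O(N\ln N)$ scenarios although $m^{1-o(1)}$ are needed.

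\subsection{Shortest Path and Matroid Problems}
A \textit{layered graph} has a source, a sink and $p-1$ intermediate layers, with all arcs between consecutive layers. We assume that the intermediate widths lie between $2$ and a constant. Let $n_1,\dots,n_p$ be the numbers of arcs in the $p$ steps.

\begin{theorem}\label{thm:sp}
Let $X$ be the set of source-sink paths of a layered graph, or the set of bases of any matroid of rank $p$. For Gaussian costs with $\ln n=o(\ln m)$ and $\ln m=o(p)$, whp
\[
k^*=m^{1-\rho+o(1)}.
\]
For layered graphs $\rho=\frac1p\sum_l1/n_l$, and the sequence is regular whenever $\rho$ and $p/n$ converge. For the selection of $p$ out of $n$ items $\rho=p/n$, and the sequence is regular whenever $p/n\to\rho_0\in(0,1)$.
\end{theorem}
\begin{proof}
We find $\nu$ with mean $z$ such that
\begin{equation}\label{eq:mgf}
\ln\E e^{t(\omega-\rho p)}\le pt^2\qquad(0\le t\le1).
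\end{equation}
The first claim then follows from Theorems~\ref{thm:cap} and~\ref{thm:rho}, since $\Gamma$ and $p\lambda^2$ are both $o(\ln m)$. Condition (R2) follows by Markov's inequality.

For paths let $\nu$ be uniform. Its mean is $1/n_l$ on the arcs of step $l$. This mean is $z$, because every point of $\mathrm{conv}(X)$ sums to one on each step. The overlap has mean $\rho p$ and is a function of $p-1$ independent pairs of nodes, each of which affects it by at most $2$. The bounded differences inequality \cite[Theorem 6.2 and its proof]{BLM} bounds the left side of \eqref{eq:mgf} by $(p-1)2^2t^2/8$.

For matroids, swap rounding \cite{CVZ} gives a random base with mean $z$ that contains each set $F$ with probability at most $\prod_{j\in F}z_j$. Hence
\[
\E e^{t\omega}\le\prod_j\big(1+(e^t-1)z_j^2\big)\le\exp\big((e^t-1)\rho p\big),
\]
and $e^t-1-t\le t^2$ gives \eqref{eq:mgf}.

For paths and selection, (R1) is immediate. For (R3), change the node of the path in every second layer, or use $\min\{p,n-p\}$ disjoint exchanges of items.
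\end{proof}

For long graphs of width five, the width used in \cite{GK}, the exponent is $24/25$ and Maxsum is asymptotically optimal in the sense of Theorem~\ref{thm:poly}. Maxsum is also asymptotically optimal for selection. If instead the first half of the layers have width two and the rest have width five, then $\rho_0=29/200$ while $r_0=2/29$. There Minnorm has a strictly larger limit than Maxsum for every $\beta<27\alpha/29$.

\section{Conclusions}
On random instances, the number of relevant scenarios is governed by a channel capacity, and for several classical problems by the minimum-norm point of the feasible set. Although the RSRP is NP-hard, scoring scenarios separately loses nothing to first order. How much any prediction can gain depends on the problem. When half of the items are to be selected, $m^{1/2+o(1)}$ scenarios suffice in the range of Theorem~\ref{thm:sp}. For tours, no polynomial saving is possible.

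Several cases remain open. For polynomial $m$ and $\rho_0>0$, we have determined the budget for an asymptotically tight bound, but only bounded the exponent of $k^*$. Theorem~\ref{thm:poly} does not give the value for budgets $k\le p$. Finally, the experiments in \cite{GK} use two-stage problems and mixtures of distributions, which our theorems do not cover.

\appendix
\section*{Appendix}
The proof of Theorem~\ref{thm:poly} uses two lemmas. Throughout, $L=\sqrt{2\ln p}$ and $\nu$ is the distribution in (R2). The first lemma is the usual exponential change of measure.

\begin{lemma}\label{lem:tilt}
Uniformly over $y$ with $\|y\|=O(L)$ and $\|y\|_\infty=O(L/\sqrt p)$, and over unit vectors $e_1,e_2$,
\begin{align}
\ln\E e^{g^\top y}&=\|y\|^2/2+o(1),\label{eq:A1}\\
\PP\big(g^\top e_j\ge y^\top e_j-5\text{ for }j=1,2\big)&\ge\exp\big(-\|y\|^2/2-O(L)\big).\label{eq:A2}
\end{align}
\end{lemma}
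\begin{proof}
Near zero, $\Lambda(t)=\ln\E e^{tg_1}$ satisfies $\Lambda(t)=t^2/2+O(|t|^3)$, $\Lambda'(t)=t+O(t^2)$ and $\Lambda''(t)\le2$. Summing over coordinates gives \eqref{eq:A1}. Under the law with density $e^{g^\top y}/\E e^{g^\top y}$, the coordinates are independent with variance at most $2$, and the mean is within distance $o(1)$ of $y$. By Chebyshev's inequality, with probability at least $1/2$ under this law, $|(g-y)^\top e_j|\le5$ for $j=1,2$ and $(g-y)^\top y\le5\|y\|$. On this event the density is at most $\exp(\|y\|^2/2+O(L))$, which gives \eqref{eq:A2}.
\end{proof}

The second lemma repairs a solution that is expensive in only a few scenarios. Using a small share of the variables to correct the worst constraints goes back to work on the binary perceptron \cite{KR}; see \cite{LSZ} for thresholds on the hypercube with all constraints present. Here the repair must work simultaneously for all sets of constraints, including those chosen after the data is seen.

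\begin{lemma}\label{lem:repair}
Fix $\gamma\in(0,1)$. Call $x\in X$ \emph{repairable} if for every $B\subset[m]$ with $|B|\le p^{1-\gamma}$ there is $x'\in X$ with
\[
(g^i)^\top x'\le0\ \ (i\in B),\qquad (g^i)^\top x'\le(g^i)^\top x+\sqrt p\ \ (i\in[m]).
\]
Each $x$ is repairable with probability $1-o(1)$, uniformly in $x$.
\end{lemma}
\begin{proof}
Keep $d=\lceil p^{1-\gamma/4}\rceil$ switches of $x$ and let $M_{ij}=(g^i)^\top s^j$. These entries are independent, centered and uniformly sub-Gaussian, with variance at least one. For $\pi$ in the unit simplex of $\R^m$, let
\[
F(\pi)=\sum_{j=1}^d\max\{0,-(\pi^\top M)_j\}=-\min_{y\in[0,1]^d}\pi^\top My .
\]
Each $Y=(\pi^\top M)_j$ is centered, with $\E Y^2\ge\|\pi\|^2$ and $\E Y^4=O(\|\pi\|^4)$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$. Hence $\E F(\pi)\ge c_0d\|\pi\|$ for a constant $c_0>0$. Let $\epsilon_j$ be independent random signs. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor $2$ and give
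\[
\E\sup_\pi|F(\pi)-\E F(\pi)|\le4\,\E\max_{i}\Big|\sum_j\epsilon_jM_{ij}\Big|=O(\sqrt{d\ln m}).
\]
Since $\ln m=O(\ln p)$, whp the following hold for all $\pi,i,j$:
\[
F(\pi)\ge c_0d\|\pi\|-\sqrt d\ln p,\qquad|M_{ij}|\le\ln p,\qquad(g^i)^\top x\le\sqrt p\ln p .
\]

Assume this event and take any $B$ with $|B|\le p^{1-\gamma}$. Put $R=c_0d/p^{(1-\gamma)/2}\ge c_0p^{1/2+\gamma/4}$. By the Cauchy--Schwarz inequality, $R\,\pi^\top\one_B\le c_0d\|\pi\|$. Therefore
\[
\min_{y\in[0,1]^d}\pi^\top(My+R\one_B)\le\sqrt d\ln p\quad\text{for every }\pi .
\]
By the minimax theorem, one $y\in[0,1]^d$ makes all entries of $My+R\one_B$ at most $\sqrt d\ln p$. Round its coordinates independently to $\{0,1\}$, preserving their means. By Hoeffding's inequality, a given entry grows by more than $\sqrt d\ln^2p$ with probability at most $e^{-2\ln^2p}<1/m$. So some binary $y$ makes all entries at most $2\sqrt d\ln^2p\le\sqrt p$. The solution $x'=x+\sum_jy_js^j$ is as required, since $R\ge\sqrt p\ln p+\sqrt p$ for large $p$.
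\end{proof}

\paragraph*{Proof of Theorem \ref{thm:poly}}
Maxsum and Minnorm rank by $g^\top w$, where
\[
(w,r)=(\one/\sqrt n,\ r_0)\qquad\text{or, if }\rho_0>0,\qquad(w,r)=(z/\|z\|,\ \rho_0).
\]
In both cases $w$ is a nonnegative unit vector with $\|w\|_\infty=O(p^{-1/2})$. Also $w^\top\hat x\ge\sqrt r-o(1)$ on $X$, and $w^\top\hat x=\sqrt r+o(1)$ on the support of $\nu$.

\medskip\noindent\textit{Step 1: ranking by $w$ achieves at least $V_r$.}
Let $\varphi=\arccos\sqrt r$ and $\theta=\arcsin\sqrt{\beta/\alpha}$, so that $V_r=\sqrt\alpha\cos((\varphi-\theta)_+)$. Fix $\theta'\in(0,\theta)$. For $\alpha'<\alpha$ close enough to $\alpha$, we can choose $\tau$ with $\sqrt{\alpha-\beta}<\tau<\sqrt{\alpha'}\cos\theta'$. By \eqref{eq:A1} with $y=\tau Lw$, the expected number of scenarios with $(g^i)^\top w\ge\tau L$ is at most $p^{1+\alpha-\tau^2+o(1)}=o(k)$. Whp all of them are selected.

Given $x\in X$, let $e$ be the unit vector on the arc from $w$ to $\hat x$ whose angle with $w$ is $\min\{\theta',\angle(w,\hat x)\}$. Its angle with $\hat x$ is at most $(\varphi-\theta')_++o(1)$. As $w^\top\hat x\ge0$, it is a combination of $w$ and $\hat x$ with coefficients in $[0,1]$. So \eqref{eq:A2} applies to $y=\sqrt{\alpha'}Le$. It shows that, with probability at least $p^{-\alpha'-o(1)}$,
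\[
g^\top w\ge\tau L\qquad\text{and}\qquad g^\top\hat x\ge\big(\sqrt{\alpha'}\cos((\varphi-\theta')_+)-o(1)\big)L .
\]
The probability that some $x$ has no such scenario is at most $|X|\exp(-p^{1+\alpha-\alpha'-o(1)})$, which tends to zero by (R1). Letting $\alpha'\to\alpha$ and then $\theta'\to\theta$ shows that the selected set has $v(\I)\ge(V_r-o(1))L$ whp.

This also gives the lower bound for the best subset, where we use Maxsum if $\rho_0=r_0=0$. Taking $k=m$ gives the lower bound for $v([m])$.

\medskip\noindent\textit{Step 2: a criterion for upper bounds.}
For fixed $t>0$ let $q_i(t)=\nu\{x:(g^i)^\top\hat x>tL\}$. For each fixed $\gamma\in(0,1)$, whp the following holds for all $\I\subset[m]$ at once:
\begin{equation}\label{eq:crit}
\sum_{i\in\I}q_i(t)\le p^{1-2\gamma}\quad\Longrightarrow\quad v(\I)\le tL+1 .
\end{equation}
Indeed, by Lemma~\ref{lem:repair} and Markov's inequality, whp the repairable solutions have $\nu$-measure at least $1/2$. For $x\in X$ let $B_x=\{i\in\I:(g^i)^\top\hat x>tL\}$. Under the premise of \eqref{eq:crit}, the solutions with $|B_x|>p^{1-\gamma}$ have measure at most $p^{-\gamma}$. So some repairable $x$ has $|B_x|\le p^{1-\gamma}$, and repairing it on $B_x$ proves \eqref{eq:crit}.

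Fix $\varepsilon>0$. For $t=\sqrt\alpha+\varepsilon$, equation \eqref{eq:A1} gives $\E\sum_{i\le m}q_i(t)\le p^{1+\alpha-t^2+o(1)}=p^{1-\Omega(1)}$. With \eqref{eq:crit} and Step 1, this proves $v([m])/L\to\sqrt\alpha$. The same statement for $k$ scenarios gives the limit for Random. It also gives every upper bound for which $V_r=\sqrt\alpha$. From now on assume $\beta<(1-r)\alpha$ and write $q_i=q_i(V_r+\varepsilon)$.

\medskip\noindent\textit{Step 3: scenarios with a high score.}
Put $b=\sqrt{\beta/(1-r)}$ and $a=\sqrt{\alpha-\beta}-b\sqrt r$. Both are positive. For $x$ in the support of $\nu$,
\[
\|aw+b\hat x\|^2=\alpha+o(1),\qquad a\sqrt{\alpha-\beta}+bV_r=\alpha .
\]
Choose $0<\eta<\sqrt{\alpha-\beta}$ with $a\eta<b\varepsilon$, and let $\mathcal H=\{i:(g^i)^\top w\ge(\sqrt{\alpha-\beta}-\eta)L\}$. If $i\in\mathcal H$ and $(g^i)^\top\hat x>(V_r+\varepsilon)L$, then $y=L(aw+b\hat x)$ satisfies $(g^i)^\top y\ge(\alpha+b\varepsilon-a\eta)L^2$. By \eqref{eq:A1}, this has probability at most $p^{-\alpha-2(b\varepsilon-a\eta)+o(1)}$. Averaging over $x$ and summing over $i$, we find that whp
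\begin{equation}\label{eq:high}
\sum_{i\in\mathcal H}q_i\le p^{1-\Omega(1)} .
\end{equation}
By \eqref{eq:A2} with $y=(\sqrt{\alpha-\beta}-\eta/2)Lw$, the binomial variable $|\mathcal H|$ has mean at least $kp^{\Omega(1)}$. So whp the $k$ highest-ranked scenarios lie in $\mathcal H$. Now \eqref{eq:crit} gives the upper bounds for Maxsum and Minnorm.

\medskip\noindent\textit{Step 4: arbitrary subsets.}
Let $r=\rho_0$ and $b=\sqrt{\beta/(1-r)}$. If $r>0$, take $w=z/\|z\|$, define $\mathcal H$ as above, and put $\tilde x=\hat x-\sqrt\rho\,w$. If $r=0$, put $\mathcal H=\emptyset$ and $\tilde x=\hat x$. In both cases, on the support of $\nu$,
\[
\|\tilde x\|^2=1-r+o(1),\qquad\tilde x^\top\tilde x'=x^\top x'/p-\rho+o(1),\qquad\|\tilde x\|_\infty\le p^{-1/2}.
\]
Let $Z_i=\sum_x\nu(x)\exp(bL(g^i)^\top\tilde x)$. For a fixed integer $\ell$ and independent $x_1,\dots,x_\ell\sim\nu$, equation \eqref{eq:A1} gives
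\[
\E Z_i^\ell=(1+o(1))\,\E\,p^{\,b^2\|\tilde x_1+\dots+\tilde x_\ell\|^2}\le p^{\ell\beta+o(1)}.
\]
For the inequality, note that the squared norm is always at most $\ell^2$. By (R2), for any fixed $\delta>0$ it exceeds $\ell(1-r)+\delta$ with probability smaller than every power of $p$. Choose $\ell$ with $\ell b\varepsilon>1+\alpha$. Markov's inequality and a union bound show that whp $Z_i\le p^{\beta+b\varepsilon}$ for all $i\in[m]$.

If $i\notin\mathcal H$, then $(g^i)^\top\hat x>(V_r+\varepsilon)L$ implies $(g^i)^\top\tilde x\ge(\sqrt{(1-r)\beta}+\varepsilon-o(1))L$. Hence
\[
q_i\le Z_i\,p^{-2\beta-2b\varepsilon+o(1)}\le p^{-\beta-b\varepsilon+o(1)} .
\]
Any $k$ such scenarios contribute at most $p^{1-b\varepsilon+o(1)}$ in total. Together with \eqref{eq:high}, whp every $\I$ with $|\I|\le k$ has $\sum_{i\in\I}q_i\le p^{1-\Omega(1)}$. By \eqref{eq:crit}, all these sets satisfy $v(\I)\le(V_{\rho_0}+\varepsilon)L+1$. As $\varepsilon$ was arbitrary, the proof is complete. \qed

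\end{document}
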